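# Minimal Settling Time of Unidirectional PDE-ODE Systems under Static Linear Feedback, with and without Distributed Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-zone transport PDE-ODE system of Zhong and Qi, with a boundary input delay $\tau>0$ and a distributed input delay $D\ge0$. We determine how soon a linear time-invariant feedback of the plant and actuator states, with uniformly bounded measure kernels, can reduce it to a stable finite-dimensional system. Let $\ell_1$ be the transit time of the boundary-actuated line, including $\tau$, and $\ell_2$ that of the internally actuated line. For $D=0$ the minimal time is $\max\{\ell_1,(\ell_1+\ell_2)/2\}$. For every $D>0$ the infimum is $\max\{\ell_1,D\}$. Thus, if $\ell_1<\ell_2$, a small delay strictly shortens the settling time. When the boundary input does not use the second line, we show that this benefit requires the product of closed-loop gain and delay to exceed the sharp constant $1/\mathrm e$. For general one-dimensional hyperbolic systems actuated in every component on the whole domain, the delay-free minimum is the sum of the travel times divided by the corank of the boundary coupling matrix.

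## I. Introduction

Extruders and tubular reactors carry material through successive zones and are driven by two actuators, a feeder at the inlet and a heater along the wall. Zhong and Qi [1] model such processes by first-order hyperbolic partial differential equations (PDEs) coupled with an ordinary differential equation (ODE), with a different delay in each actuator. Their backstepping controller is linear and time invariant, and its kernels contain Dirac masses that sample the state. The PDE part of their target system vanishes after $t_F=D+\tau+2/a+1/b$, the sum of all delays and travel times. We ask how much of this time is necessary for controllers of that kind.

Minimal times are well studied for boundary control. Finite-time backstepping designs appear in [2]–[4] and, with input and state delays, in [5]. Optimal control times are treated in [6], [7] and the survey [8]. For the $2\times2$ systems of [7], feedback achieves the open-loop minimal time.

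Less is known for distributed inputs. The open-loop minimal time for exact controllability is found in [9], and the finite-time stabilizers of [10] and [11] are time varying and nonlinear, respectively. An undelayed heater covering the whole domain can cancel the temperature error in any positive time, so controllability places no limit on that part of the state. Nor can a feedback with Dirac kernels be dismissed as a compact perturbation.

Delays are known to help in finite dimensions. Solutions of time-varying linear delay equations can vanish in finite time [12], and this is exploited for stabilization in [13], [14]. Our design is a spatial version of that device, with position along the flow serving as the clock. It also resembles downstream cancellation of sound in ducts [15]. The constant $1/\mathrm e$ is familiar from the theory of small delays [16] and from oscillation theory [17].

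However, we know of no earlier determination of the settling time attainable by bounded, time-invariant distributed feedback. The contributions of this paper are as follows.

1. We find the optimal time for the system of [1], for all delays, over linear static laws with measure kernels. It is discontinuous at $D=0$ exactly when $\tau<1/b$.
2. For laws with the triangular structure of [1], we give a necessary and sufficient condition on the gain for settling faster than the flow flushes the heated line.
3. We find the optimal time for fully actuated hyperbolic systems with arbitrary boundary coupling.

The lower bounds rest on a lemma stating that, under such feedback, $m$ outlet signals of duration $T$ cannot stably determine a state of length greater than $mT$. It is in the spirit of Landau's density theorem [18], and its proof uses Følner sets [19].

Section II states the problem, and Section III gives the control laws and main results. Section IV proves well-posedness and the counting lemma. Section V analyzes the settling times, Section VI gives examples, and Section VII concludes.

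*Notation:* $\mathcal B(\Omega)$ is the space of bounded Borel functions with the supremum norm $\|\cdot\|$. Products of such spaces, including $\mathbb R^n$, are identified with $\mathcal B$ of a disjoint union. A *kernel operator* has the form
$$(\mathcal K\varphi)(\omega)=\int\varphi(\omega')\,k(\omega,d\omega'),$$
where the signed measures $k(\omega,\cdot)$ depend measurably on $\omega$ and have uniformly bounded total variation. Such a $k$ is called a bounded kernel. Sums, compositions and norm limits of kernel operators are kernel operators. We write $s_+=\max\{s,0\}$.

## II. Problem Statement

The system of [1] is
$$
\begin{aligned}
u_t&=-au_z+\theta u(1,t),\\
\alpha_t&=-a\alpha_z+c_1\alpha+d_1\alpha(1,t)+fu+g_1u(1,t)+h_1^{\mathrm T}X+\kappa_1U_2(z,t-D),\\
\beta_t&=-b\beta_z+c_2\beta+d_2\beta(2,t)+g_2u(1,t)+h_2^{\mathrm T}X+\kappa_2U_2(z,t-D),\\
\dot X&=AX+Bu(1,t),\\
u(0,t)&=U_1(t-\tau),\qquad \alpha(0,t)=0,\qquad \beta(1,t)=\alpha(1,t).
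\end{aligned}\tag{1}
$$
Here $u$ and $\alpha$ are defined for $z\in(0,1]$, $\beta$ for $z\in(1,2]$, and $X\in\mathbb R^n$.

**Assumption 1.** We have $a,b,\tau>0$, $D\ge0$ and $\kappa_1\kappa_2\ne0$. The functions $f,g_i,h_i$ of $z$ are continuous on the closed intervals. The matrix $A_K=A+BK$ is Hurwitz for some $K$.

The restriction $D<\min\{1/a,1/b\}$ of [1] is not imposed. The state $x$ consists of $(u,\alpha,\beta,X)$ and the actuator states
$$r(\sigma,t)=U_1(t-\sigma),\ \ \sigma\in(0,\tau],\qquad v(z,\sigma,t)=U_2(z,t-\sigma),\ \ \sigma\in(0,D].$$
For $D=0$, $v$ is absent. Because plant and controller sample at points, states are bounded Borel functions and the equations hold in integrated form along every characteristic.

We call $(r,u)$ the *feed line* and $(\alpha,\beta)$ the *thermal line*. Their transit times are
$$\ell_1=\tau+\frac1a,\qquad \ell_2=\frac1a+\frac1b .$$
Let $y(\xi,t)$ equal $\alpha(a\xi,t)$ for $0<\xi\le1/a$, and $\beta(1+b(\xi-1/a),t)$ for $1/a<\xi\le\ell_2$. Writing $U_2$ in the same coordinate gives
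$$y_t+y_\xi=W,\quad y(0,t)=0,\qquad W(t)=\mathcal Cy(t)+\mathcal F(u,X)(t)+\kappa U_2(t-D),\tag{2}$$
where $\mathcal C$ and $\mathcal F$ are kernel operators and $\kappa=\kappa_i$ in zone $i$.

**Definition 1.** A law $(U_1,U_2)(t)=\mathcal Kx(t)$ is *admissible* if $\mathcal K$ is a kernel operator whose norm on the components $v(\cdot,\sigma)$, $\sigma\le\varepsilon$, tends to zero with $\varepsilon$. It is *triangular* if, in addition, $U_1$ depends only on $(r,u,X)$.

The norm condition excludes an algebraic loop in $U_2$, and it is void for $D=0$. The law of [1] has the triangular form.

**Definition 2.** $T$ is a *settling time* of a law if the closed loop is exponentially stable and $x(0)\mapsto x(T)$ has finite rank. The infima of the settling times of admissible and of triangular laws are $T_{\rm all}(D)$ and $T_{\rm tri}(D)$.

**Remark 1.** The lower bounds use only the finite rank. The laws we construct do more. From time $T$ on, $\alpha=\beta=0$, $\dot X=A_KX$, and $x$ is a fixed linear function of $X$. If the ODE is absent, then $x(T)=0$.

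**Definition 3.** A triangular law has *gain at most* $\gamma$ if every closed-loop solution with $(r,u,X)=0$ satisfies
$$\|W(t)\|\le\gamma\sup_{t-D\le t'\le t}\|y(t')\|,\qquad t\ge D.\tag{3}$$

This is the gain of the net source term. It differs from that of the applied input $\kappa U_2(t-D)$ by at most $\|\mathcal C\|$.

## III. Control Design

### A. Transformation of the Feed Line

We use the backstepping step of [1], [2] in predictor form. Let $\bar u(\xi)=r(\xi)$ on $(0,\tau]$ and $\bar u(\xi)=u(a(\xi-\tau))$ on $(\tau,\ell_1]$. For $0\le s<\ell_1$, solve
$$\hat u(s)=\bar u(\ell_1-s)+\theta\int_{(s-1/a)_+}^s\hat u,\qquad \hat X'=A\hat X+B\hat u,\quad\hat X(0)=X,\tag{4}$$
and set
$$w(\ell_1-s)=\hat u(s)-K\hat X(s),\qquad V=U_1+\theta\int_\tau^{\ell_1}\hat u-K\hat X(\ell_1).\tag{5}$$

**Proposition 1.** The map $(\bar u,X)\mapsto(w,X)$ and its inverse are kernel operators. In the new variables,
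$$w_t+w_\xi=0,\qquad w(0,t)=V(t),\qquad\dot X=A_KX+Bw(\ell_1,t).\tag{6}$$

*Proof.* Equation (4) is a Volterra equation with a bounded kernel. To invert the map, solve $\hat X'=A_K\hat X+Bw(\ell_1-s)$, recover $\hat u$ from (5), and recover $\bar u$ from (4). Integrating (1) along characteristics gives $\hat u(s)=u(1,t+s)$ and $\hat X(s)=X(t+s)$. Hence $w(\xi,t)$ and $V(t)$ are the values of $u(1,\cdot)-KX$ at the times $t+\ell_1-\xi$ and $t+\ell_1$. This is (6). ∎

From now on the state is $x=(w,y,X,v)$ and the inputs are $(V,U_2)$. Definitions 1–3 are unaffected by this change.

### B. Control Laws

*Positive delay.* For $\gamma>0$, define $E$ by
$$E(s)=1\quad(s\le0),\qquad E'(s)=-\gamma E(s-D)\quad(s>0),\tag{7}$$
and let $t_\gamma\in(0,\infty]$ be its first zero. If $\gamma D\ge1$, then $t_\gamma=1/\gamma$. In general,
$$t_\gamma<\infty\iff\gamma D>1/\mathrm e.\tag{8}$$
Indeed, for $\gamma D>1/\mathrm e$, every solution of the delay equation in (7) has arbitrarily large zeros [17, Ch. 2]. For $\gamma D\le1/\mathrm e$, the function $G=\mathrm e^{s/D}E$ satisfies $DG'(s)=G(s)-\mathrm e\gamma D\,G(s-D)$. It is positive and strictly increasing on $[-D,0]$, and this equation keeps it so.

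A *gate* is an interval $(\xi_j,\xi_j+t_\gamma]$, truncated at $\ell_2$ if necessary. Given disjoint gates, the target system is (2), (6) with $V=0$ and, for $t\ge D$,
$$W(\xi,t)=\begin{cases}-\gamma\,y(\xi-\sigma,t-\sigma),\quad\sigma=\min\{D,\xi-\xi_j\},&\xi\text{ in gate }j,\\[2pt]0,&\text{otherwise.}\end{cases}\tag{9}$$
We realize it by prediction [20]. With $V=0$, the state $x(t)$ determines $(w,y,X)$ on $[t,t+D]$. We may therefore set
$$V(t)=0,\qquad \kappa U_2(t)=\bigl[W-\mathcal Cy-\mathcal F(u,X)\bigr](t+D),\tag{10}$$
where $W$ stands for the right side of (9).

*Zero delay.* By (2), $W$ can be assigned directly. One choice is $V=W=0$. If $\ell_1<\ell_2$, a faster choice uses the feed line as a memory. With $\xi_0=(\ell_2-\ell_1)/2$, take
$$V(t)=y(\xi_0,t),\qquad W(\xi_0+s,t)=-\frac{w(s,t)}{\ell_1}\quad(0<s\le\ell_1),\tag{11}$$
and $W=0$ elsewhere.

### C. Main Results

**Theorem 1.** Under Assumption 1,
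$$T_{\rm tri}(0)=\max\{\ell_1,\ell_2\},\qquad T_{\rm all}(0)=\max\Bigl\{\ell_1,\frac{\ell_1+\ell_2}2\Bigr\},$$
$$T_{\rm tri}(D)=T_{\rm all}(D)=\max\{\ell_1,D\}\qquad\text{for }D>0.$$
The infima are attained for $0\le D<\ell_1$.

Thus, if $\tau<1/b$, every delay $0<D<(\ell_1+\ell_2)/2$ permits strictly faster settling than no delay. The reason is that the actuator state $v$ supplies the controller with memory. Using this memory has a price in gain.

**Theorem 2.** Let Assumption 1 hold and let $D,\gamma>0$. The infimum $T_\gamma$ of the settling times of triangular laws with gain at most $\gamma$ satisfies
$$\max\bigl\{\ell_1,\,D+\min\{\ell_2,t_\gamma\}\bigr\}\le T_\gamma\le\max\Bigl\{\ell_1,\,D+\min\Bigl\{\ell_2,\frac{\ell_2+t_\gamma}2,2t_\gamma\Bigr\}\Bigr\}.\tag{12}$$
In particular, if $\ell_1<D+\ell_2$, such a law can settle before $D+\ell_2$ if and only if $t_\gamma<\ell_2$. If $\gamma D\le1/\mathrm e$, then $T_\gamma=\max\{\ell_1,D+\ell_2\}$.

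**Remark 2.** The constant $1/\mathrm e$ is sharp. The ratio $t_\gamma/D$ depends only on $\gamma D$. If this product is fixed above $1/\mathrm e$, then (8) and (12) give $T_\gamma=\ell_1$ for all small $D$.

The average in Theorem 1 is an instance of a general formula. Consider
$$y_t+\Lambda(z)y_z=\mathcal Cy+U(z,t-D),\qquad y_{\rm in}=Qy_{\rm out},\tag{13}$$
on the unit interval, with $y,U\in\mathbb R^N$. Here $\Lambda=\operatorname{diag}(\lambda_i)$ is continuous and invertible on $[0,1]$, and $\mathcal C$ is a kernel operator. The vectors $y_{\rm in}$ and $y_{\rm out}$ collect the inflow and outflow values. Put $T_i=\int_0^1dz/|\lambda_i|$. The state is $(y,v)$, and admissibility is as in Definition 1.

**Theorem 3.** Let $Q\in\mathbb R^{N\times N}$ be arbitrary.

1. For $D=0$, an admissible law bringing every state of (13) to zero at time $T$ exists if and only if
$$T\cdot\dim\ker Q\ \ge\ T_1+\dots+T_N.\tag{14}$$
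If (14) fails, the solution map at time $T$ has infinite rank for every admissible law.
2. For $D>0$, such a law exists for every $T>D$ and for no $T<D$.

The proof is given in the Appendix. For $D=0$, system (13) is null controllable in any positive time, as one sees by multiplying the uncontrolled solution by a cutoff in time. Hence (14) is a limitation of static linear feedback itself.

## IV. Well-posedness and Structure of the Closed-Loop Kernels

### A. Well-posedness

Functions $\varphi\in\mathcal B[0,L)$ are extended by zero to $\mathbb R$. We call a kernel operator $\varphi\mapsto Z(\omega,t)$ *dominated* if there is a bounded positive kernel $\rho$, independent of $t$ and $\varphi$, such that
$$|Z(\omega,t)|\le\int_{\mathbb R}|\varphi(t+\lambda)|\,\rho(\omega,d\lambda).\tag{15}$$
Traveling waves are dominated. Domination is preserved by sums, bounded multipliers, time shifts and time-invariant kernel operators.

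**Lemma 1.** For $0\le t\le T$, let
$$(\Pi Z)(\omega,t)=\int_{0\le\sigma\le t}Z(\omega',t-\sigma)\,\pi(\omega,d\omega',d\sigma),$$
where $\pi$ is a bounded kernel and $\sup_\omega|\pi|(\omega,\{\sigma\le\varepsilon\})<1$ for some $\varepsilon>0$. Then $Z=Z^0+\Pi Z$ has a unique bounded Borel solution, and $Z^0\mapsto Z$ is a kernel operator. If $\varphi\mapsto Z^0$ is dominated, so is $\varphi\mapsto Z$.

*Proof.* For large $\mu$, the measures $\pi_\mu=\mathrm e^{-\mu\sigma}|\pi|$ have mass at most some $q<1$. Thus $\Pi$ is a contraction for the norm $\sup\mathrm e^{-\mu t}|Z|$, and $Z=\sum_k\Pi^kZ^0$.

Suppose $\rho_0$ dominates $Z^0$, and define
$$\rho_{k+1}(\omega,S)=\int\rho_k(\omega',S+\sigma)\,\pi_\mu(\omega,d\omega',d\sigma).$$
By induction, $\rho_k$ dominates $\mathrm e^{-\mu t}\Pi^kZ^0$ and has mass $O(q^k)$ uniformly in $\omega$. Hence $\mathrm e^{\mu T}\sum_k\rho_k$ dominates $Z$. ∎

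Let $x^{\rm f}(t)$ be the *free motion* of the initial state, in which $w,y,v$ are transported with zero inflow and zero source, and $X$ is constant.

**Proposition 2.** Every admissible law has a unique closed-loop solution for each initial state. On each $[0,T]$, the map $x(0)\mapsto x$ is a kernel operator. If the initial state depends on $\varphi$ and $\varphi\mapsto x^{\rm f}$ is dominated, then so is $\varphi\mapsto x$.

*Proof.* Take as unknown $Z=(MV,W,U_2,\dot X)$, with $M$ a large constant. For $D=0$, omit $U_2$ and substitute the law into $W$. Integration along characteristics gives $x=x^{\rm f}+\mathcal JZ$, where $\mathcal JZ$ has the components
$$V(t-\xi),\qquad\int_0^\xi W(\xi-s,t-s)\,ds,\qquad\int_0^T\dot X(t-s)\,ds,\qquad U_2(\cdot,t-\sigma),$$
with $Z=0$ at negative times. The law, together with (2) and (6), gives $Z(t)=\mathcal Lx(t)$ for a kernel operator $\mathcal L$. Hence $Z=\mathcal Lx^{\rm f}+\mathcal L\mathcal JZ$.

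We estimate the mass of $\mathcal L\mathcal J$ on delays at most $\varepsilon$.

- The part passing through $y$ and $X$ is $O(\varepsilon)$.
- The part passing through $v$ tends to zero by admissibility.
- The part passing through $w$ is $O(1/M)$ in the rows $W,U_2,\dot X$. In the row $MV$ it tends to zero, because the $w$-kernel of $V$ is one finite measure on $(0,\ell_1]$.

Choose $M$ large, then $\varepsilon$ small, and apply Lemma 1. ∎

### B. A Counting Lemma

**Lemma 2.** Let $m\ge0$ be an integer and $\mathcal O:\mathcal B[0,L)\to\mathcal B[0,T]^m$ a dominated kernel operator, with $mT<L$. Let $\mathcal R$ be a linear map of finite rank on $\mathcal B[0,L)$. For every $\delta>0$ there is $\varphi$ with
$$\|\varphi\|=1,\qquad\mathcal R\varphi=0,\qquad\|\mathcal O\varphi\|\le\delta.$$

*Proof.* *Step 1: Reduction to finitely many Dirac masses.* By (15), there is a finite measure $\nu$ such that the kernel $k_j$ of each component of $\mathcal O$ satisfies $|k_j|(t,S)\le\nu(S-t)$. Let $\nu_c$ be the nonatomic part of $\nu$. Choose a finite set $\Gamma\ni0$ such that the atoms of $\nu$ outside $\Gamma$ have total mass at most $\delta/3$.

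Put $k_{j\lambda}(t)=k_j(t,\{t+\lambda\})$ on $[0,T]$, and $k_{j\lambda}=0$ elsewhere. These are bounded Borel functions. For $\|\varphi\|=1$,
$$\Bigl|\mathcal O_j\varphi(t)-\sum_{\lambda\in\Gamma}k_{j\lambda}(t)\varphi(t+\lambda)\Bigr|\le\frac\delta3+\int|\varphi(t+\lambda)|\,\nu_c(d\lambda).\tag{16}$$

*Step 2: More unknowns than equations.* Choose $\eta_0>0$ with $m(T+\eta_0)<L-\eta_0$. The additive group generated by $\Gamma$ is free abelian of finite rank. Large boxes $F$ in it satisfy $|F-\Gamma|/|F|\to1$, so we can fix one with
$$m(T+\eta_0)\,|F-\Gamma|<(L-\eta_0)\,|F|.$$
For $s\in\mathbb R$, let
$$P=(F+s)\cap[0,L-\eta_0],\qquad P'=(F-\Gamma+s)\cap[-\eta_0,T].$$
The two sides of the preceding inequality are the integrals of $m|P'|$ and $|P|$ over $s$. Fix an $s$ with $m|P'|<|P|$.

*Step 3: Freezing the coefficients.* Choose $\eta\in(0,\eta_0)$ smaller than the distance between any two distinct points of $P-\Gamma+\Gamma$. Decrease it until $|P|\,\nu_c(J)\le\delta/3$ for every interval $J$ of length $\eta$.

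The vector with entries $k_{j\lambda}(q+e)$, for $j\le m$, $\lambda\in\Gamma$ and $q\in P'$, is a bounded Borel function of $e\in(0,\eta)$. Partition its range into finitely many small cubes. This yields a Borel set $\Sigma\subset(0,\eta)$ of positive measure on which each entry varies by at most $\delta/(3|\Gamma|)$. Fix $e_0\in\Sigma$. By Step 2, the system
$$\sum_{\lambda\in\Gamma}k_{j\lambda}(q+e_0)\,\zeta_{q+\lambda}=0,\qquad j\le m,\ \ q\in P',\tag{17}$$
has a solution $\zeta$ supported in $P$ with $\max|\zeta_p|=1$.

*Step 4: Construction of $\varphi$.* Let $\varphi=\sum_{p\in P}\zeta_p\,\psi(\cdot-p)$. Here $\psi$ is a combination of the indicators of $1+\operatorname{rank}\mathcal R$ disjoint subsets of $\Sigma$ of positive measure, chosen so that $\mathcal R\varphi=0$ and $\|\psi\|=1$. The translates have disjoint supports in $[0,L)$, so $\|\varphi\|=1$. The right side of (16) is at most $2\delta/3$.

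The sum in (16) vanishes unless $t=q+e$ with $q\in P'\cap(P-\Gamma)$ and $e\in\Sigma$. In that case the choice of $\eta$ gives $\varphi(t+\lambda)=\zeta_{q+\lambda}\psi(e)$ for all $\lambda\in\Gamma$. By (17) and the choice of $\Sigma$, the sum has modulus at most $\delta/3$. ∎

Note that $|\varphi|=1$ on a set of positive measure, so the lemma does not rely on data carried by null sets.

## V. Settling-Time Analysis

### A. Settling of the Target Systems

**Proposition 3.** Let $D>0$. The law (10) is triangular and has gain at most $\gamma$. It has the settling time $\max\{\ell_1,D+T_0\}$, where

1. $T_0=\ell_2$ if there are no gates;
2. $T_0=(\ell_2+t_\gamma)/2$ if $t_\gamma<\ell_2$ and there is one gate, starting at $\xi_0=(\ell_2-t_\gamma)/2$;
3. $T_0=2t_\gamma$ if $t_\gamma<\infty$ and the gates start at $\xi_j=jt_\gamma$, $j\ge0$.

*Proof.* The predictions in (10) are obtained by solving the system with $V=U_2=0$ from time $t$ on. By Proposition 2, they are kernel operators of $x(t)$. The components $v(\cdot,\sigma)$ with $\sigma\le\varepsilon$ act as a source only during $[t+D-\varepsilon,t+D]$, so their contribution is $O(\varepsilon)$. Thus the law is admissible and triangular. It gives (9), and hence (3).

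Suppose a characteristic reaches $\xi_j$ at a time $t'\ge D$. Within the gate, $Y(s)=y(\xi_j+s,t'+s)$ satisfies $Y'(s)=-\gamma Y((s-D)_+)$. Therefore $Y(s)=Y(0)E(s)$ and $Y(t_\gamma)=0$. Beyond a complete gate crossed after time $D$, both $y$ and $W$ vanish on the characteristic. They also vanish on any characteristic entering at $\xi=0$ at a time $\ge D$.

Now let $t\ge D+T_0$, and consider the characteristic through $(\xi,t)$. It remains to treat the case in which its position $\xi'=\xi-(t-D)$ at time $D$ is positive. In case 1 this cannot happen. In case 2, $\xi'\le\ell_2-T_0=\xi_0$ and $\xi>T_0=\xi_0+t_\gamma$. In case 3, $[\xi',\xi)$ contains a complete gate. Hence $y=W=0$ for $t\ge D+T_0$.

Also, $w=0$ for $t\ge\ell_1$. After both times, $\dot X=A_KX$, and $u$ is a fixed linear function of $X$ by Proposition 1. By (2), so is
$$v(\cdot,\sigma,t)=-\kappa^{-1}\mathcal F(u,X)(t+D-\sigma).$$
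Finite rank and exponential stability follow, the initial time interval being covered by Proposition 2. ∎

**Proposition 4.** Let $D=0$. The triangular law $V=W=0$ has the settling time $\max\{\ell_1,\ell_2\}$. If $\ell_1<\ell_2$, the law (11) has the settling time $T=(\ell_1+\ell_2)/2$.

*Proof.* The first claim follows from (2) and (6). For the second, note that $T=\xi_0+\ell_1=\ell_2-\xi_0$. No source acts upstream of $\xi_0$. So $V=0$ for $t\ge\xi_0$, and $w=0$ for $t\ge T$.

A characteristic passing $\xi_0$ at a time $t'\ge0$ carries the value $V(t')$. It then receives the source $-V(t')/\ell_1$ for a time $\ell_1$, and is zero afterward. Let $t\ge T$. If $\xi\le t$, the characteristic through $(\xi,t)$ entered at the inlet and is zero throughout. Otherwise it started at $\xi-t\le\xi_0$ and has passed $\xi_0+\ell_1$. Hence $y(t)=0$, and only $\dot X=A_KX$ remains. ∎

### B. Lower Bounds

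For $T<\ell_1$, $w(T)$ contains a translate of part of $w(0)$. For $T<D$, the same is true of $v$. Hence every settling time satisfies
$$T\ge\max\{\ell_1,D\}.\tag{18}$$

**Proposition 5.** Let $D=0$. Every settling time of an admissible law satisfies $2T\ge\ell_1+\ell_2$. For a triangular law, $T\ge\ell_2$.

*Proof.* Suppose $2T<L=\ell_1+\ell_2$. Take the initial data
$$w(\xi,0)=\varphi(\ell_1-\xi),\qquad y(\xi,0)=\varphi(L-\xi),\qquad X(0)=0.$$
Then $\|x(0)\|=\|\varphi\|$, and the free motion is dominated. By Proposition 2, so is $\mathcal O\varphi=(w(\ell_1,\cdot),y(\ell_2,\cdot))$. Apply Lemma 2 with $m=2$ and $\mathcal R\varphi=x(T)$. It gives a solution with $\|x(0)\|=1$, $x(T)=0$, and both outlet signals bounded by $\delta$.

There is a constant $C$, depending only on the closed loop, with $\|W\|,\|\dot X\|\le C\|x\|$. Put $S(t)=\sup_{t\le t'\le T}\|x(t')\|$. Follow each characteristic forward to the outlet or to time $T$, and integrate the ODE up to $T$. This gives
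$$S(t)\le\delta+C\int_t^TS(s)\,ds.$$
By Gronwall's inequality, $1\le\delta\mathrm e^{CT}$, which is false for small $\delta$.

For a triangular law, zero data for $(w,X)$ remain zero. The same argument then applies to the thermal line alone, with $m=1$ and $L=\ell_2$. ∎

**Proposition 6.** Let $D>0$. Every settling time of a triangular law with gain at most $\gamma$ satisfies $T\ge D+\min\{\ell_2,t_\gamma\}$.

*Proof.* By (18), $T_0=T-D\ge0$. Suppose $T_0<\min\{\ell_2,t_\gamma\}$. Choose $\varepsilon\in(0,D)$ with $T_0<L:=\ell_2-\varepsilon$.

We first use the initial actuator state to load the thermal line. For $\varphi\in\mathcal B[0,L)$ and $0\le t\le D$, let $\chi(t)=(t-D+\varepsilon)_+/\varepsilon$ and
$$y^0(\xi,t)=\chi(t)\,\varphi(t+\ell_2-D-\xi),\qquad W^0(\xi,t)=\chi'(t)\,\varphi(t+\ell_2-D-\xi),$$
where $\chi'$ is the right derivative. Then $y^0$ solves the transport equation with source $W^0$ and zero initial value. Its inflow is zero, because $\chi(t)>0$ implies $t+\ell_2-D>L$.

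Take $(w,y,X)(0)=0$ and the input history
$$\kappa U_2(t-D)=W^0(t)-\mathcal Cy^0(t),\qquad0\le t<D.$$
Then $(w,X)$ stays zero, and $y=y^0$ on $[0,D]$ by uniqueness. The history is dominated, and hence so is the free motion. By Proposition 2, $\mathcal O\varphi=y(\ell_2,D+\cdot)$ is dominated on $[0,T_0]$.

Apply Lemma 2 with $m=1$, $\mathcal R\varphi=x(T)$ and $\delta=E(T_0)/2>0$. We obtain a solution with $y(T)=0$, with outlet signal bounded by $\delta$ on $[D,T]$, and with $\|y(t)\|\le\|y(D)\|=1$ for $t\le D$. Put
$$M=\sup_{0\le s\le T_0}\frac{\|y(D+s)\|}{E(s)}\in[1,\infty).$$
The bound $\|y(D+s)\|\le ME(s)$ holds on all of $[-D,T_0]$, where $E$ is nonincreasing. So (3) gives
$$\|W(D+s)\|\le\gamma ME(s-D)=-ME'(s),\qquad0<s\le T_0.$$
Following characteristics forward to the outlet or to time $T$, we find for $0\le s\le T_0$ that
$$\|y(D+s)\|\le\delta+M\bigl(E(s)-E(T_0)\bigr)\le M\bigl(E(s)-\delta\bigr)\le(1-\delta)ME(s).$$
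This contradicts the definition of $M$. ∎

Theorem 2 follows from (8), (18) and Propositions 3 and 6. For $D=0$, Theorem 1 follows from (18) and Propositions 4 and 5. For $D>0$ and $\gamma\ge1/D$, Proposition 3 gives the settling time $\max\{\ell_1,D+2/\gamma\}$. As $\gamma\to\infty$ this tends to the bound (18), and it equals that bound for large $\gamma$ if $D<\ell_1$. This completes the proof of Theorem 1.

## VI. Examples

We evaluate the formulas for the two linear models in [1]. No simulation is involved.

| | Unstable linear system | Linearized extruder |
|---|---|---|
| $(a,b,\tau,D)$ | $(0.8,\,0.4,\,0.8,\,1)$ | $(0.2925,\,0.1538,\,1,\,2)$ |
| Bound $t_F$ of [1] | 6.80 | 16.34 |
| $T_\gamma$ for $\gamma D\le1/\mathrm e$ | 4.75 | 11.92 |
| $T_{\rm tri}(0)$, heater delay removed | 3.75 | 9.92 |
| $T_{\rm all}(0)$, heater delay removed | 2.90 | 7.17 |
| $T_{\rm all}(D)$, heater delay kept | 2.05 | 4.42 |

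The last row is attained by (10) with adjacent gates, using $\gamma=2$ and $\gamma=1$, respectively. In both models, the delayed plant settles sooner than the plant without heater delay can under any admissible law.

## VII. Conclusion

We have determined the optimal settling time of the two-zone system under linear static feedback with bounded measure kernels. Without heater delay, such feedback can do no better than share the total transit time between the two outlets. Any positive heater delay removes this constraint, and for triangular laws the benefit requires $\gamma D>1/\mathrm e$. The same counting argument gives the delay-free minimum for fully actuated hyperbolic systems with arbitrary boundary coupling.

The exact value of $T_\gamma$ remains open when the bounds in (12) differ; they differ by at most a factor of two. The lower bounds do not cover nonlinear or time-varying laws, or controllers with additional memory. Robustness of exact settling to errors in the delays or speeds is not claimed.

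## Appendix: Proof of Theorem 3

In travel-time coordinates, (13) becomes $\partial_ty_i+\partial_\xi y_i=W_i$ on $(0,T_i]$, with $W=\mathcal Cy+U(t-D)$. Proposition 2 holds with $My_{\rm in}$ in place of $MV$. Indeed, the inflow enters the other rows with mass $O(1/M)$, and its own row with delay at least $\min T_i$. Put $m=\dim\ker Q$ and $L=\sum_iT_i$.

*Necessity for $D=0$.* Suppose $mT<L$ and $y(0)\mapsto y(T)$ has finite rank. Choose an $m\times N$ matrix $R$ that is injective on $\ker Q$. Then
$$\|y_{\rm out}\|\le C\bigl(\|Ry_{\rm out}\|+\|y_{\rm in}\|\bigr).\tag{19}$$
Take $y_i(\xi,0)=\varphi(T_1+\dots+T_i-\xi)$ and $\mathcal O\varphi=Ry_{\rm out}$. Proposition 2 and Lemma 2 give a solution with $\|y(0)\|=1$, $y(T)=0$ and $\|Ry_{\rm out}\|\le\delta$ on $[0,T]$.

Let $[t_1-\eta,t_1]\subset[0,T]$ with $\eta<\min T_i$, and let $S$ be the supremum of $\|y\|$ on this interval. A characteristic entering at $t\in[t_1-\eta,t_1)$ is still in the domain at time $t_1$. So $\|y_{\rm in}(t)\|\le\|y(t_1)\|+C\eta S$, and (19) bounds the outflow. Following all characteristics forward gives
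$$S\le C'\bigl(\delta+\|y(t_1)\|+\eta S\bigr),$$
with $C'$ independent of $\delta$, $\eta$ and $t_1$. For small $\eta$, therefore, $S\le2C'(\delta+\|y(t_1)\|)$. Finitely many steps backward from $T$ yield $1\le C''\delta$, which is false for small $\delta$.

*Sufficiency for $D=0$.* Let $m\ge1$. Lay the channels end to end and cut them at the multiples of $L/m$. Each new cut adds one channel and one continuity condition, so the enlarged coupling matrix $Q'$ still has corank $m$. The pieces form $m$ groups of total length $L/m$. Let $Q''$ connect the pieces of each group in series, with zero inflow into the first piece. It too has corank $m$.

Hence $Q''=G_1Q'G_2^{-1}$ for invertible matrices $G_1,G_2$. We may take both determinants positive. If necessary, multiply $G_1$ on the right by a reflection fixing the range of $Q'$, and $G_2$ by the reflection along a vector of $\ker Q'$. Both matrices can then be joined to $I$ by smooth paths of invertible matrices.

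Let $2\eta$ be less than the length of every piece. On the vector of values at distance $\xi\le\eta$ from the inlets, set $\tilde y=G(\xi)y$, where $G$ runs from $G_1$ to $I$. Within distance $\eta$ of the outlets, do the same with a path from $I$ to $G_2$. Elsewhere set $\tilde y=y$.

The source $W=-G^{-1}G_\xi\,y$ in these layers, with $W=0$ elsewhere, defines an admissible law $U=W-\mathcal Cy$. It gives
$$\tilde y_t+\tilde y_\xi=0,\qquad\tilde y_{\rm in}=Q''\tilde y_{\rm out}.$$
These are $m$ transport lines of length $L/m$ with zero inflow. So $y=0$ for $t\ge L/m$.

*Positive delay.* Times $T<D$ are excluded as in (18). Given $0<h\le D$, divide each channel into complete gates of length at most $h$. Give each gate the reciprocal of its length as gain, and realize (9) by prediction as in Proposition 3.

The last gate of each channel makes $y_{\rm out}=0$, and hence $y_{\rm in}=0$, for $t\ge D+h$. At a time $t\ge D+3h$, every characteristic has either entered with value zero after $D+h$ or crossed a complete gate after $D$. Thus $y=W=0$ from that time on. Finally, $v(\cdot,\sigma,t)=(W-\mathcal Cy)(t+D-\sigma)=0$. Since $h$ is arbitrarily small, the claim follows. ∎
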